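# A sharp entropy threshold for the harmonic-space empirical process test on an isotropic sky

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Marinucci, Natoli and Vittorio proposed testing the Gaussianity of the cosmic microwave background with the empirical process of the normalized coefficients $|a_{\ell m}|^2/\widehat C_\ell$. We determine how non-Gaussian an isotropic field, observed on the full sky, must be before these tests respond. Let $H(L)$ be the relative entropy of the normalized coefficients up to multipole $L$ with respect to their Gaussian law. For every isotropic field with $H(L)=o(L/\log L)$, the univariate and multivariate statistics (with a fixed number of rows and fixed spacings) are asymptotically those of a Gaussian sky. If $H(L)=o(L)$, the univariate process can be displaced only along one function, the bias caused by estimating the spectrum. If $H(L)\le(\lambda+o(1))L/\log L$, the expected size of the coefficient of this displacement is asymptotically at most $\sqrt{2\lambda}$. Examples show that both orders and the constant are optimal. If the field may change with $L$ and only the total $H(L)$ is constrained, the threshold is $L^{2/3}$.

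## I. Introduction

The simplest inflationary models predict a nearly Gaussian cosmic microwave background (CMB), whereas other models, topological defects and foregrounds do not. As the form of a possible departure is unknown, tests which assume no particular alternative are attractive. A family of such tests was introduced in Ref. [1]. They compare the empirical distribution of the normalized harmonic coefficients with its Gaussian value, and pool the result over multipoles. The authors conjectured that these tests may in some circumstances outperform the bispectrum and trispectrum, since they use an entire distribution function instead of two moments.

The null limit of the univariate process was established by Marinucci and Piccioni [2]. Power was studied by simulation in Refs. [1,3]. For independent coefficients, classical local power theory [4] suggests that the process can be shifted in infinitely many directions by alternatives of bounded relative entropy. However, Baldi and Marinucci [5] proved that an isotropic field with independent coefficients is Gaussian, so these alternatives are excluded by isotropy. We know of no earlier bound on the power of the tests that holds for general isotropic alternatives. Here we prove such a bound and show that it is attained.

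Let $T=\sum_{\ell\ge1}\sum_m a_{\ell m}Y_{\ell m}$ be a real field which is isotropic, meaning that its law is invariant under $SO(3)$. Assume that $\widehat C_\ell=(2\ell+1)^{-1}\sum_m|a_{\ell m}|^2$ is almost surely positive. The normalized $\ell$-th row is

$$U_\ell=\widehat C_\ell^{-1/2}\big(a_{\ell0},\sqrt2\,\mathrm{Re}\,a_{\ell1},\sqrt2\,\mathrm{Im}\,a_{\ell1},\dots,\sqrt2\,\mathrm{Im}\,a_{\ell\ell}\big)\in\mathbb R^{2\ell+1}.$$

For a Gaussian sky the rows are independent, and $U_\ell$ has the uniform law $\pi_\ell$ on the sphere of radius $\sqrt{2\ell+1}$. We write $\pi$ for products of these laws. We measure non-Gaussianity by the Kullback–Leibler divergence

$$H(L)=\mathrm{KL}\big(\mathrm{law}(U_1,\dots,U_L)\,\|\,\pi\big),\qquad h_\ell=H(\ell)-H(\ell-1)\ge0,$$

with $H(0)=0$, and we assume that $H(L)$ is finite. Thus $H(L)$ is the expected log-likelihood ratio carried by the normalized coefficients. It is at most the relative entropy of the original coefficients from any isotropic Gaussian law. No independence between rows, and no model for the field, is assumed.

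Section II treats the univariate process. Section III gives a finite-$L$ inequality which also covers the multivariate process. Section IV constructs fields attaining the bounds, and Section V discusses the results. The proof of the inequality is in the Appendix.

## II. The univariate process under isotropic alternatives

Let $\Phi_j$ be the $\chi^2_j$ distribution function. Following Ref. [1], put $\widehat u_{\ell0}=\Phi_1(|a_{\ell0}|^2/\widehat C_\ell)$ and $\widehat u_{\ell m}=\Phi_2(2|a_{\ell m}|^2/\widehat C_\ell)$ for $m\ge1$. For $\alpha,r\in[0,1]$ define

$$N_\ell(\alpha)=\sum_{m=0}^{\ell}\{\mathbf 1(\widehat u_{\ell m}\le\alpha)-\alpha\},\qquad 
\widehat K_L(\alpha,r)=\frac1{\sqrt L}\sum_{\ell\le Lr}\frac{N_\ell(\alpha)}{\sqrt{\ell+1}}.$$

Under Gaussianity, $EN_\ell(\alpha)\to b(\alpha)$, where

$$b(\alpha)=(1-\alpha)\log(1-\alpha)+\tfrac12(1-\alpha)\log^2(1-\alpha).$$

The corrected process $\widehat K'_L=\widehat K_L-2\sqrt r\,b(\alpha)$ then converges weakly to a centered Gaussian field $\widehat K$ [1,2]. The Kolmogorov–Smirnov statistic is $S_L=\sup|\widehat K'_L|$. A superscript $0$ will mark quantities computed from a Gaussian sky.

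**Theorem 1.** *Let $T$ be an isotropic field with $H(L)=o(L)$. For each $L$ there are a coupling of $T$ with a Gaussian sky and a random function $A_L(r)$ such that*

$$E\sup_{\alpha,r}\big|\widehat K_L(\alpha,r)-\widehat K^0_L(\alpha,r)-b(\alpha)A_L(r)\big|\to0.\tag{1}$$

*Moreover, if $\lambda=\limsup H(L)\log L/L$ is finite, then*

$$\limsup_{L\to\infty}E\sup_r|A_L(r)|\le\sqrt{2\lambda}.\tag{2}$$

If $\lambda=0$, it follows that $\widehat K'_L\Rightarrow\widehat K$, as for a Gaussian field. The power of the Kolmogorov–Smirnov and Cramér–von Mises tests then tends to their size, at every critical value where the limiting null law is continuous. If $\lambda<\infty$, then $S_L$ is bounded in probability.

The function $b$ appears in (1) because, up to sign, it is the coefficient of the second Laguerre polynomial in the expansion of the indicator. It therefore describes a change in the kurtosis of the $a_{\ell m}$. Reduction of an empirical process to one polynomial component is familiar under long-range dependence, and holds for the pixel values of Gaussian eigenfunctions [6]. In our setting the null fluctuations involve all even orders, and only the response to an alternative reduces to one component.

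## III. The multivariate process under isotropic alternatives

Fix $k\ge1$, row spacings $0=\Delta_1<\dots<\Delta_k=\Delta$, and integer shifts $\delta_1=0$ and $\delta_2,\dots,\delta_k\ge0$. Write $\ell_i=\ell+\Delta_i$. For $\alpha\in[0,1]^k$ the process of Ref. [1] is given by

$$N_\ell(\alpha)=\sum_{m=0}^{\ell}\Big\{\prod_{i}\mathbf 1(\widehat u_{\ell_i,m+\delta_i}\le\alpha_i)-\prod_i\alpha_i\Big\},\qquad
\widehat K_L(\alpha,r)=\frac1{\sqrt{L-\Delta}}\sum_{\ell\le(L-\Delta)r}\frac{N_\ell(\alpha)}{\sqrt{\ell+1}}.$$

An index exceeding $\ell_i$ is reduced modulo $\ell_i$. Again $S_L$ is the supremum of the absolute value after a bounded deterministic bias correction, which cancels in $\widehat K_L-\widehat K_L^0$.

We also need the second bias function of Ref. [1],

$$c(\alpha,\alpha')=-(1-\alpha)(1-\alpha')\log(1-\alpha)\log(1-\alpha').$$

Let $\nu$ run over the pairs $i\le j$, and set

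$$\beta_{ii}(\alpha)=b(\alpha_i)\prod_{n\ne i}\alpha_n,\qquad \beta_{ij}(\alpha)=c(\alpha_i,\alpha_j)\prod_{n\ne i,j}\alpha_n\quad(i<j).$$

The entropy enters through two weighted sums,

$$\varepsilon_L=\sum_{\ell\le L}\frac{\min(h_\ell,\ell)}{\sqrt{\ell L}},\qquad 
\kappa_L=\sum_{\ell\le L}\sqrt{\frac{h_\ell\log(\ell+1)}{2\ell L}}.$$

Throughout, $C$ and $c_0$ denote positive constants depending only on $k$, the spacings and the shifts.

**Theorem 2.** *Let $T$ be isotropic, $L>2\Delta$ and $\varepsilon_L\le1$. There are a coupling with a Gaussian sky and random functions $A_\nu(r)$ such that*

$$E\sup_{\alpha,r}\Big|\widehat K_L-\widehat K^0_L-\sum_\nu\beta_\nu(\alpha)A_\nu(r)\Big|\le C\big(\varepsilon_L^{1/6}+L^{-1/12}\big)\tag{3}$$

*and $E\sup_r|A_\nu|\le C(\kappa_L+\varepsilon_L)$. For $k=1$,*

$$E\sup_r|A_{11}|\le(1+C\sqrt{\varepsilon_L})\,\kappa_L+C\sqrt{\varepsilon_L}.\tag{4}$$

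**Proof of Theorem 1.** Put $\varepsilon'_L=\sum_{\ell\le L}h_\ell/\sqrt{\ell L}\ge\varepsilon_L$. Since $\sum_{\ell\le L}(\ell L)^{-1/2}\le2$, the Cauchy–Schwarz inequality and summation by parts give

$$\kappa_L^2\le\varepsilon'_L\log(L+1),\qquad 
\varepsilon'_L=\frac{H(L)}L+\frac1{\sqrt L}\sum_{\ell<L}H(\ell)\Big(\frac1{\sqrt\ell}-\frac1{\sqrt{\ell+1}}\Big).\tag{5}$$

Thus $H(L)=o(L)$ implies $\varepsilon'_L\to0$, and (3) gives (1). If $\lambda$ is finite, each of the two terms in $\varepsilon'_L$ is at most $(\lambda+o(1))/\log L$. Hence $\limsup\kappa_L^2\le2\lambda$, and (4) gives (2). $\square$

**Corollary.** *For fixed $k$, spacings and shifts, $E\sup|\widehat K_L-\widehat K^0_L|\to0$ under the coupling in each of the following cases:*

*(a) $T$ is a fixed isotropic field with $H(L)=o(L/\log L)$;*

*(b) $T$ is isotropic, may depend on $L$, and has $H(L)=o(L^{2/3})$.*

**Proof.** Case (a) follows from (5). For (b), splitting the sum at $\ell=\sqrt{H(L)}$ gives $\varepsilon_L\le2H(L)^{3/4}/\sqrt L$. The Cauchy–Schwarz inequality gives $\kappa_L^2\le CH(L)\log^2(L+1)/L$. Both tend to zero. $\square$

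The entropy is often easy to bound. Suppose $T=T^G+T^S+T^N$, where $T^G$ is Gaussian, the pair $(T^G,T^S)$ is jointly isotropic, and $T^N$ is isotropic Gaussian noise independent of the pair. The perturbation $T^S$ may, for instance, be quadratic in $T^G$. If $C^S_\ell\le\gamma C^N_\ell$ for $\ell\le L$, conditioning on the pair and using convexity gives $H(n)\le\frac\gamma2\sum_{\ell\le n}(2\ell+1)$ for $n\le L$. Then $\varepsilon_L'\le C\gamma L$ by (5), so the conclusion of the Corollary holds whenever $\gamma=o(1/(L\log L))$.

## IV. Two models attaining the bounds

Put $\alpha_*=1-e^{-2}$, and note that $b(\alpha_*)=0$.

**Theorem 3.** *The following isotropic fields exist, with any prescribed spectrum $C_\ell>0$ such that $\sum(2\ell+1)C_\ell<\infty$.*

*(a) For every $\lambda>0$ and either sign, a field with $H(L)\sim\lambda L/\log L$ whose univariate process satisfies*

$$\widehat K'_L\Rightarrow\widehat K\pm\sqrt{2\lambda r}\;b(\alpha).$$

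*(b) For every sequence $\omega(L)\to\infty$, a field with $H(L)=O(\omega(L)L/\log L)$ such that $S_L\to\infty$ in probability for every fixed $k$.*

*(c) For every $B>1$, a field with $H(L)=O(L)$, and also a sequence of fields with $H(L)=O(L^{2/3})$, whose univariate processes satisfy*

$$\liminf_{L\to\infty}P\{\widehat K'_L(\alpha_*,1)>B\}\ge1-1/B.$$

Parts (a) and (b) show that the order $L/\log L$ and the constant in (2) are optimal. Part (c) shows that $o$ cannot be replaced by $O$ in (1) or in part (b) of the Corollary.

In both models the rows $U_\ell$ are independent and have rotation invariant laws. We multiply $U_\ell$ by an independent radius $(C_\ell\chi^2_{2\ell+1}/(2\ell+1))^{1/2}$. This produces an isotropic field whose $\widehat C_\ell$ have exactly their Gaussian joint law. Rows that are not specified have law $\pi_\ell$.

**Model 1: proof of (a) and (b).** The Appendix defines bounded functions $W_\ell$ of one row, with rotation averages $\overline W_\ell(U)=\int W_\ell(gU)\,dg$. Here $dg$ is the Haar probability on $SO(3)$. For independent invariant rows, formula (A10) reads

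$$A_L(r)=\frac1{\sqrt L}\sum_{\ell_0\le\ell\le Lr,\ h_\ell\le\ell}\frac{E\overline W_\ell(U_\ell)}{\sqrt{\ell+1}}.\tag{6}$$

By Lemma A4, under $\pi_\ell$ the variable $\overline W_\ell$ is centered, has variance $\sigma_\ell^2\sim\frac14\log\ell$, and satisfies $E_\pi\exp(|\overline W_\ell|/\sigma_\ell)\le C$ for large $\ell$.

For large $\ell$, give $U_\ell$ a density proportional to $\exp(t_\ell\overline W_\ell)$, where $t_\ell=\theta_\ell/\log\ell$ and $\theta_\ell^2=o(\log\ell)$. Since $t_\ell\sigma_\ell\to0$, Taylor expansion of the cumulant generating function gives

$$E\overline W_\ell\sim t_\ell\sigma_\ell^2\sim\frac{\theta_\ell}4,\qquad h_\ell\sim\frac{t_\ell^2\sigma_\ell^2}2\sim\frac{\theta_\ell^2}{8\log\ell}.$$

Take $\theta_\ell=\pm\sqrt{8\lambda}$. Then $H(L)\sim\lambda L/\log L$, and (6) converges uniformly to $\pm\sqrt{2\lambda r}$. Part (a) follows from (1).

For (b), let $\theta_\ell$ increase to infinity so slowly that $\theta_\ell^2=o(\log\ell)$ and $\theta_\ell^2=O(\omega(\ell))$. Then $H(L)=O(\theta_L^2L/\log L)=o(L)$ and $A_L(1)\to\infty$, so (1) gives $S_L\to\infty$ for $k=1$. Setting $\alpha_2=\dots=\alpha_k=1$ in the multivariate process recovers the univariate process at resolution $L-\Delta$. This proves (b). $\square$

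**Model 2: proof of (c).** Let $e_\ell$ be the normalized row of the sectoral harmonic $\mathrm{Re}\,Y_{\ell\ell}$. For $\ell$ in a set $\Lambda$ of large integers, take $U_\ell=gU'$. Here $g$ is a Haar rotation, and $U'$ is independent and uniform on the cap $|U'-e_\ell|\le\frac14|e_\ell|$. The cap has measure at least $e^{-C\ell}$, so $h_\ell\le C\ell$ by convexity.

For every $g$, the Wigner weights $|D^\ell_{m,\pm\ell}(g)|^2$ are binomial probabilities in $\ell+m$, with variance at most $\ell/2$ [7]. By Chebyshev's inequality, $ge_\ell$ has squared norm $o(\ell)$ outside some set of $o(\ell)$ values of $m$. Outside this set $U_\ell$ has squared norm at most $\ell/8+o(\ell)$.

For $m\ge1$, the event $\widehat u_{\ell m}>\alpha_*$ means that the $m$-th coordinate pair has squared norm above $4$. It therefore occurs at most $\ell/32+o(\ell)$ times. Since $e^{-2}-1/32>1/10$, we get $N_\ell(\alpha_*)\ge\ell/10$ for large $\ell\in\Lambda$.

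The other rows satisfy $EN_\ell(\alpha_*)=O(1)$, and $\mathrm{Var}\,N_\ell(\alpha_*)\le C\ell$ by (A7). Consequently

$$\widehat K'_L(\alpha_*,1)\ge\frac1{11}\sum_{\ell\in\Lambda,\ \ell\le L}\sqrt{\ell/L}+\zeta_L,\qquad E\zeta_L^2\le C.$$

First take $\Lambda=\{\lfloor e^{j/M}\rfloor: j\text{ large}\}$. Then $H(L)\le CML$, and the sum is eventually at least $(M-1)/\sqrt e$. Next let $\Lambda$ consist of all sufficiently large $\ell\le ML^{1/3}$. Then $H(L)\le CM^2L^{2/3}$, and the sum tends to $\frac23M^{3/2}$. In both cases a large $M$ proves (c). $\square$

## V. Comments and conclusions

Under isotropy, using the whole distribution function adds no new direction of response until the entropy is of order $L$. Below that order, the process of a fixed field can move only along the functions $\beta_\nu$, all of which belong to fourth-order moments. This limits the heuristic behind the conjecture of Ref. [1]. It does not settle the comparison with polyspectra for more strongly non-Gaussian fields.

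The loss of information can be large. In Theorem 3(a), the Kolmogorov–Smirnov statistic stays bounded in probability, while the invariant statistic $\sum_{\ell\le L}\overline W_\ell$ moves by $(1+o(1))\sqrt{2\lambda L/\log L}$ null standard deviations. The extremal displacement also has exactly the form of the bias $2\sqrt r\,b(\alpha)$. An isotropic sky with $H(L)\sim2L/\log L$ can cancel that bias, and no smaller constant suffices.

We have assumed full sky coverage and fixed spacings. Spacings proportional to $L$, and the extensions of Ref. [3] that use phases, are not covered.

## References

[1] F. K. Hansen, D. Marinucci, P. Natoli and N. Vittorio, Phys. Rev. D **66**, 063006 (2002).

[2] D. Marinucci and M. Piccioni, Ann. Statist. **32**, 1261 (2004).

[3] F. K. Hansen, D. Marinucci and N. Vittorio, astro-ph/0302202.

[4] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics* (Wiley, 1986).

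[5] P. Baldi and D. Marinucci, Statist. Probab. Lett. **77**, 490 (2007).

[6] D. Marinucci and I. Wigman, arXiv:1009.4367.

[7] D. A. Varshalovich, A. N. Moskalev and V. K. Khersonskii, *Quantum Theory of Angular Momentum* (World Scientific, 1988).

[8] R. Adamczak and P. Wolff, Probab. Theory Relat. Fields **162**, 531 (2015).

[9] S. G. Bobkov, F. Götze and H. Sambale, arXiv:1709.06838.

[10] U. Haagerup and H. Schlichtkrull, Ramanujan J. **33**, 227 (2014).

[11] M. Ossiander, Ann. Probab. **15**, 897 (1987).

[12] P. Diaconis and D. Freedman, Ann. Inst. H. Poincaré Probab. Statist. **23**, 397 (1987).

[13] K. Marton, Ann. Probab. **24**, 857 (1996).

[14] I. Pinelis, Ann. Probab. **22**, 1679 (1994).

## Appendix

Isotropy allows the conditional mean of $N_\ell$ to be estimated after averaging over rotations. Under the Gaussian law, the fourth-order part of this average has variance of order $\log\ell$, and the higher-order part has vanishing variance. We turn these facts into exponential bounds, and transfer them to the alternative with the entropy inequality

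$$E_\mu F\le \mathrm{KL}(\mu\|\pi)+\log E_\pi e^F.\tag{A1}$$

Throughout, $\ell\ge\ell_0$ for a sufficiently large constant $\ell_0$. The norm $|\cdot|$ of a tensor is the Hilbert–Schmidt norm. The $j$-th chaos is the span of the Hermite polynomials of degree $j$.

### 1. An exponential inequality

The first lemma is a heat-flow variant of higher-order concentration [8,9], adapted to functions close to indicators. Let $X$ be a standard Gaussian vector and $\mathcal P_\tau Z(x)=EZ(x+\sqrt\tau X)$.

**Lemma A1.** *Let $Z$ be continuous with polynomial growth and $EZ(X)=0$. Put $Z_j=\nabla^j\mathcal P_\tau Z$. Suppose that, for all $x$, all unit vectors $e$ and $0<\tau\le1$,*

$$|\partial_eZ_j|\le C\tau^{-(j+1)/2}\quad(1\le j\le5),\qquad I:=\int_0^1\tau^5\sup_x|Z_6|^2\,d\tau<\infty.$$

*Let $Q$ be the projection of $Z$ on the chaoses of order at most five, and $v=EQ^2$. Then, for $0<\eta\le1$, $|t|\le c_0\eta$ and $p\ge2$,*

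$$\log Ee^{tZ}\le t^2\{(1+\eta)^5v/2+I\},\qquad \|Z-Q\|_p^2\le p^6I.$$

**Proof.** Set $\tau=1-s$, $a_j=(1+\eta)^j/(2\,j!)$ and $d_j=\tau^{(j-1)/2}|Z_j|$. Define

$$\Gamma(s,x)=t\mathcal P_\tau Z+t^2\sum_{j=1}^5a_j\tau^j|Z_j|^2.$$

The operator $\mathcal D=\partial_s+\frac12\sum_i\partial_i^2$ annihilates each $Z_j$. Hence $\mathcal D(\tau^j|Z_j|^2)=-jd_j^2+d_{j+1}^2$. Since $ja_j=(1+\eta)a_{j-1}$, we obtain

$$\mathcal D\Gamma=t^2\Big\{-\tfrac12d_1^2-\eta\sum_{j=1}^5a_{j-1}d_j^2+a_5d_6^2\Big\},\qquad
|\nabla\Gamma|\le|t|\Big(d_1+C|t|\sum_{j=1}^5d_j\Big).$$

For $|t|\le c_0\eta$ this gives $\mathcal D\Gamma+\frac12|\nabla\Gamma|^2\le t^2d_6^2$, because $a_5<1$. By Itô's formula, along a Brownian motion $B_s$ the process

$$\exp\Big\{\Gamma(s,B_s)-t^2\int_0^s\sup_xd_6^2\,ds'\Big\}$$

is a supermartingale. Since $v=\sum_{j=1}^5|Z_j(\tau=1,x=0)|^2/j!$, we have $\Gamma(0,0)\le t^2(1+\eta)^5v/2$. Also $\Gamma\ge t\mathcal P_\tau Z$. Fatou's lemma as $s\to1$ proves the first bound.

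For the second, replace $Z$ by $Z-Q$. This leaves $Z_6$ unchanged, and the martingales $M_j(s)=Z_j(1-s,B_s)$ now start at zero for $0\le j\le5$. Itô's formula for $|M_j|^p$ and Hölder's inequality give

$$\|M_j(s)\|_p^2\le(p-1)\int_0^s\|M_{j+1}(s')\|_p^2\,ds'.$$

Iterate six times and let $s\to1$. $\square$

### 2. Averages over rotations

We call $U=(U_{\ell_1},\dots,U_{\ell_k})$ a block. Rotations act orthogonally on each of its rows. Let $\mathcal M=\{1,\dots,\ell-\max_i\delta_i\}$. For $m\in\mathcal M$, let $\Pi_m$ select the $(m+\delta_i)$-th coordinate pair from the $i$-th row, for each $i$. It takes values in $\mathbb R^{2k}$, and different values of $m$ select disjoint coordinates.

Put $\rho=\ell^{-4}$. Consider a measurable family of continuous functions $\phi_g$ on $\mathbb R^{2k}$, with polynomial growth uniformly in $g$. We call it *admissible* if

$$|\nabla^j\mathcal P_\tau\phi_g|\le C(\tau+\rho^2)^{-j/2}\qquad(2\le j\le6,\ 0<\tau\le1).$$

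We use the Laguerre polynomials $\mathsf L_1(y)=1-y$ and $\mathsf L_2(y)=1-2y+y^2/2$.

**Lemma A2.** *For an admissible family with Gaussian means zero, the function*

$$Z(x)=\int\sum_{m\in\mathcal M}\phi_g(\Pi_mgx)\,dg\tag{A2}$$

*satisfies the assumptions of Lemma A1, with $I\le C\ell^{-1/3}$. Its fourth chaos has variance at most $C\log\ell$.*

*If $k=1$ and the fourth chaos of $\phi_g(z)$ is $w(g)\mathsf L_2(|z|^2/2)$ with $|w|\le1$, this variance is at most $\frac14\log\ell+C$. It equals $\frac14\log\ell+O(1)$ when $w\equiv1$ or $w\equiv-1$.*

**Proof.** Let $\theta$ be the polar Euler angle of $g$, and $P_J$ the Legendre polynomials. The Clebsch–Gordan series [7] gives

$$|D^\ell_{mm'}|^2=\sum_{J=0}^{2\ell}p_J(m)p_J(m')P_J(\cos\theta).$$

Here $p_J(m)=(-1)^{\ell-m}\langle\ell\,m\,\ell\,{-m}|J\,0\rangle$ is an orthogonal matrix, and $p_J(-m)=(-1)^Jp_J(m)$. Therefore

$$\sum_{m,m'}|D^\ell_{mm'}|^4=\sum_{J=0}^{2\ell}P_J^2,\qquad 
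\sum_{m,m'}|D^\ell_{mm'}|^2|D^\ell_{m,-m'}|^2=\sum_{J=0}^{2\ell}(-1)^JP_J^2.\tag{A3}$$

As $\int P_J^2\,dg=1/(2J+1)$, the Haar integrals of these sums are $\frac12\log\ell+O(1)$ and $O(1)$, respectively.

Theorem 2.1 of Ref. [10] states that $|D^\ell_{mm'}|^2\sin\theta\le C\ell^{-1/2}$ for all $m,m',\theta$. Together with Bernstein's bound $P_J^2\le\min\{1,1/(J\sin\theta)\}$, it yields

$$\int\sum_{m,m'}|D^\ell_{mm'}|^6dg\le\frac C{\sqrt\ell}\sum_{J=0}^{2\ell}\int_0^\pi P_J(\cos\theta)^2d\theta\le\frac{C\log^2\ell}{\sqrt\ell}.\tag{A4}$$

The maps $\Pi_mg$ have orthonormal rows, so $\mathcal P_\tau$ acts on (A2) by acting on each $\phi_g$. For fixed $g$ and $j\ge1$, different values of $m$ contribute orthogonal tensors to $\partial_eZ_j$. Since $\sum_m|\Pi_mge|^2\le1$, we get $|\partial_eZ_j|\le C\tau^{-(j+1)/2}$.

Expanding the square gives, for $j=4$ and $j=6$,

$$|Z_j|^2\le C(\tau+\rho^2)^{-j}\int\sum_{m,m'\in\mathcal M}\|\Pi_mg\Pi_{m'}^{\mathsf T}\|_{\rm op}^j\,dg.$$

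The matrix on the right is block diagonal. A block joining the pairs $n,n'$ in row $\ell_i$ has norm at most $|D^{\ell_i}_{nn'}|+|D^{\ell_i}_{n,-n'}|$. Thus (A4) gives $I\le C\ell^{-1/2}\log^3\ell\le C\ell^{-1/3}$. Taking $j=4$ and $\tau=1$, and using (A3), bounds the variance of the fourth chaos.

For $k=1$, Wick's formula gives

$$E\,\mathsf L_2\big(\tfrac12|\Pi_mgX|^2\big)\,\mathsf L_2\big(\tfrac12|\Pi_{m'}X|^2\big)=|D^\ell_{mm'}|^4+4|D^\ell_{mm'}|^2|D^\ell_{m,-m'}|^2+|D^\ell_{m,-m'}|^4.$$

This is nonnegative, so $w\equiv\pm1$ maximizes the variance. The sum over $m,m'\ge1$ equals half the first expression in (A3) plus the second, apart from terms with a zero index. By unitarity those terms total $O(1)$. Integration gives $\frac14\log\ell+O(1)$. $\square$

### 3. The mean of one block

For $z=(z_1,\dots,z_k)\in(\mathbb R^2)^k$ put $y_i=|z_i|^2/2$, $u(z_i)=1-e^{-y_i}$ and $f_\alpha(z)=\prod_i\mathbf 1(u(z_i)\le\alpha_i)$. Brackets denote the standard Gaussian inner product. Functions of $y$ have no odd chaos. Among them, the second chaos has orthonormal basis $\mathsf L_1(y_i)$, and the fourth has orthonormal basis

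$$q_{ii}=-\mathsf L_2(y_i),\qquad q_{ij}=-\mathsf L_1(y_i)\mathsf L_1(y_j)\quad(i<j).$$

The integrals $\int_0^x\mathsf L_1e^{-y}dy=xe^{-x}$ and $\int_0^x\mathsf L_2e^{-y}dy=(x-x^2/2)e^{-x}$ show that $\langle f_\alpha,q_\nu\rangle=\beta_\nu(\alpha)$.

Fix smooth compactly supported functions $\chi_\nu$ of $y$ whose projections on the chaoses of order at most five are $q_\nu$. They exist because the monomials in $y$ are linearly independent on every open set. For a function $f$ of $y$, the remainder

$$\Psi f=f-\langle f,1\rangle-\sum_i\langle f,\mathsf L_1(y_i)\rangle\mathsf L_1(y_i)-\sum_\nu\langle f,q_\nu\rangle\chi_\nu$$

has no chaos of order below six.

Let $R_i>0$ be independent of each other and of $U$, with $(2\ell_i+1)R_i^2\sim\chi^2_{2\ell_i+1}$. Under $\pi$, the vector $RU=(R_iU_{\ell_i})_i$ is standard Gaussian. Define

$$Y_\ell(\alpha;U)=\sum_{m\in\mathcal M}(\Psi f_\alpha)(\Pi_mU),\qquad W_{\ell\nu}(U)=E_R\sum_{m\in\mathcal M}\chi_\nu(\Pi_mRU).$$

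Then $E_\pi W_{\ell\nu}=0$. For $k=1$ we write $W_\ell$. We call a function $V\ge0$ of the block *subexponential* if $E_\pi e^{V/C}\le2$.

We claim that

$$N_\ell(\alpha)=Y_\ell(\alpha)+\sum_\nu\beta_\nu(\alpha)W_{\ell\nu}+\Omega_\ell(\alpha),\qquad \sup_\alpha|\Omega_\ell|\ \text{ subexponential}.\tag{A5}$$

There are three contributions to $\Omega_\ell$. First, the indices $m\notin\mathcal M$ contribute $O(1)$. Second, each row has squared norm $2\ell_i+1$, so the sum over $m$ of $\mathsf L_1(y_i)$ is $O(1)$ plus half the squared norm of a bounded number of omitted coordinates. Under $\pi$ these coordinates have even moments at most those of a standard Gaussian. Third, compact support gives, uniformly in $z$ and $R$,

$$\Big|\chi_\nu(Rz)-\chi_\nu(z)-\sum_i(R_i-1)\,z_i\cdot\nabla_i\chi_\nu(z)\Big|\le C\sum_i(R_i-1)^2.$$

Since $E(R_i-1)^2=2(1-ER_i)\le1/\ell$, the sum $\sum_m\chi_\nu(\Pi_mU)$ differs from $W_{\ell\nu}$ by $O(1)$. This proves (A5).

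**Lemma A3.** *Let $\mu$ be any law of the block with $\mathrm{KL}(\mu\|\pi)\le h$, and let $0<\eta\le1$. Then*

$$\int\sup_\alpha|E_\mu Y_\ell(\alpha;gU)|\,dg\le C(h+\ell^{-1/12}),$$

$$\int|E_\mu W_{\ell\nu}(gU)|\,dg\le(1+\eta)^{5/2}\sqrt{2hv_\ell}+C\sqrt h+Ch/\eta.$$

*Here $v_\ell=C\log\ell$ in general, and one may take $v_\ell=\frac14\log\ell$ when $k=1$.*

**Proof.** We begin with the second bound. Let $w(g)$ be the sign of $E_\mu W_{\ell\nu}(gU)$, and take $\phi_g=w(g)\chi_\nu$ in (A2). Then $\int w(g)W_{\ell\nu}(gU)\,dg=E_RZ(RU)$. Jensen's inequality and Lemmas A1 and A2 give

$$\log E_\pi\exp\{tE_RZ(RU)\}\le\tfrac12t^2s^2,\qquad s^2=(1+\eta)^5v_\ell+C,\quad |t|\le c_0\eta.\tag{A6}$$

By (A1), the integral is at most $h/t+ts^2/2$ for $0<t\le c_0\eta$. Optimizing over $t$ bounds it by $s\sqrt{2h}+h/(c_0\eta)$, as required.

For the first bound, fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

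$$f_\alpha^+=\prod_i\zeta\Big(\frac{u(z_i)-\alpha_i-\rho}\rho\Big),\qquad f_\alpha^-=\prod_i\zeta\Big(\frac{u(z_i)-\alpha_i+2\rho}\rho\Big).$$

These functions are bounded by $1$, and their derivatives of order $j$ by $C\rho^{-j}$. Hence $|\nabla^j\mathcal P_\tau f^\pm_\alpha|\le C\min(\tau^{-j/2},\rho^{-j})$, and the functions $\Psi f^\pm_\alpha$ are admissible.

The event $\mathcal E=\{\max_i|R_i-1|\le\rho\}$ is independent of $U$ and has probability at least $c_0\ell^{-4k}$. On $\mathcal E$ we have $|u(R_iz_i)-u(z_i)|\le\rho$, so $f_\alpha^-(Rz)\le f_\alpha(z)\le f_\alpha^+(Rz)$. The coefficients in $\Psi f_\alpha^\pm$ and $\Psi f_\alpha$ differ by at most $\|f_\alpha^\pm-f_\alpha\|_2\le C\sqrt\rho$. As $|U|^2\le C\ell$, it follows that on $\mathcal E$

$$\pm Y_\ell(\alpha;U)\le\pm\sum_{m\in\mathcal M}(\Psi f_\alpha^\pm)(\Pi_mRU)+C/\ell.$$

Choose any measurable $\alpha(g)$ and signs $w(g)$, and set $F(U)=\int w(g)Y_\ell(\alpha(g);gU)\,dg$. Take $\phi_g=w(g)\Psi f^{w(g)}_{\alpha(g)}$ in (A2). Then $F(U)\le Z(RU)+C/\ell$ on $\mathcal E$.

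Here $Q=0$. With $p=48k$, Lemmas A1 and A2 give $Ee^{c_0|Z|}\le C$ and $\|Z\|_{2p}\le C\ell^{-1/6}$. For $t=c_0/(2p)$, the inequality $e^x\le1+|x|e^{|x|}$ and Hölder's inequality yield

$$E(e^{tZ}\mid\mathcal E)\le1+tP(\mathcal E)^{-1/p}\,\|Z\|_{2p}\,\|e^{t|Z|}\|_{2p}\le1+C\ell^{-1/12}.$$

Thus $\log E_\pi e^{tF}\le C\ell^{-1/12}$, and (A1) gives $E_\mu F\le C(h+\ell^{-1/12})$. By right continuity, the supremum over $\alpha$ may be restricted to rational points. It can therefore be approached by measurable choices of $\alpha(g)$ and $w(g)$. $\square$

**Lemma A4.** *For $k=1$, the function $\overline W_\ell(U)=\int W_\ell(gU)\,dg$ is centered under $\pi$ and has variance $(\frac14+o(1))\log\ell$. Also $\log E_\pi e^{t\overline W_\ell}\le Ct^2\log\ell$ for $|t|\le c_0$.*

**Proof.** Take $\phi_g=\chi_{11}$, so that $\overline W_\ell=E(Z\mid U)$. The exponential bound follows as in (A6). By Lemmas A1 and A2, $\|Z-Q\|_2\to0$, where $Q$ is an $SO(3)$-invariant element of the fourth chaos with variance $\frac14\log\ell+O(1)$.

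Put $n=2\ell+1$. Under $O(n)$ the fourth chaos splits into three orthogonal parts: harmonic quartics, a radial polynomial times harmonic quadratics, and multiples of the Wick power $:\!|X|^4\!:$. By Schur's lemma there is no nonzero $SO(3)$-invariant harmonic quadratic, so the second part of $Q$ vanishes. The Wick power has variance $8n(n+2)$, and covariance $8$ with each $\mathsf L_2(\frac12|\Pi_mgX|^2)$. The third part of $Q$ thus has variance $8\ell^2/(n(n+2))\le2$.

The first part $Q_1$ therefore has variance $\frac14\log\ell+O(1)$. Since $Q_1(RU)=R^4Q_1(U)$, taking the conditional expectation given $U$ multiplies its variance by $(ER^4)^2/ER^8\to1$. $\square$

### 4. Uniformity in $\alpha$

We use chaining with a random cutoff, in the spirit of Ref. [11]. Obtain $\alpha^j$ by rounding each coordinate of $\alpha$ up to a positive multiple of $2^{-j}$. Then $\alpha^j$ takes $2^{jk}$ values and determines $\alpha^{j-1}$, and $\alpha^0=(1,\dots,1)$. For an array $\xi=(\xi_{j,a})_{j\ge1}$ indexed by these grids, put

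$$\mathcal S\xi(\alpha)=\sum_j\xi_{j,\alpha^j},\qquad \|\xi\|=\Big(\sum_{j,a}|2^{j/8}\xi_{j,a}|^{8k}\Big)^{1/(8k)}.$$

Clearly $\|\mathcal S\xi\|_\infty\le C\|\xi\|$.

**Lemma A5.** *Let $G_\ell=N_\ell/\sqrt{\ell+1}$. There are a finitely supported array $\xi_\ell$ and a subexponential $V$, both functions of the block, such that*

$$\|\xi_\ell\|^2\le CV,\qquad \|G_\ell-\mathcal S\xi_\ell\|_\infty\le CV/\sqrt\ell.$$

**Proof.** Let $n(E)$ count the points $(\widehat u_{\ell_i,m+\delta_i})_i$, $0\le m\le\ell$, which lie in $E\subset[0,1]^k$.

For a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$, the density of $d'<d$ coordinates relative to the standard Gaussian is $p_{d-d'}(d-|x|^2)/p_d(d)$, where $p_j$ is the $\chi^2_j$ density (compare Ref. [12]). For $d=2\ell_i+1$ and $d'\le\ell+1$ this ratio is bounded by $C$. Hence, on either half of $\mathcal M$, probabilities under $\pi$ are at most $C$ times those for independent uniform points. Bernstein's inequality gives, for $s\ge1$,

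$$\pi\Big\{\big|n(E)-(\ell+1)|E|\big|>C\big(\sqrt{\ell|E|s}+s\big)\Big\}\le Ce^{-s}.\tag{A7}$$

At level $j$ consider the *increments* $[0,\alpha^{j-1}]\setminus[0,\alpha^j]$, for $j\ge1$, and the *brackets* $[0,\alpha^j]\setminus[0,\alpha^j-2^{-j}(1,\dots,1)]$, for $j\ge0$. There are at most $2^{jk+1}$ such sets, each of volume at most $k2^{-j}$. Apply (A7) with $s+2kj$ in place of $s$, and take a union bound. This gives a subexponential $V\ge1$ such that, for all $j$ and all sets of level $j$,

$$\big|n(E)-(\ell+1)|E|\big|\le C\big\{\sqrt{\ell2^{-j}(V+j)}+V+j\big\}.\tag{A8}$$

Define $J_*$ by $\ell^{3/2}\le2^{J_*}<2\ell^{3/2}$. The probability that one half of $\mathcal M$ puts at least $s$ points into some bracket of level $J_*$ is at most $C\ell^{3k/2}(k/\sqrt\ell)^s$, for integer $s$. The largest count in these brackets is therefore subexponential, and we enlarge $V$ to dominate it.

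Given a cutoff $J$, set $\xi_{j,\alpha^j}=G_\ell(\alpha^j)-G_\ell(\alpha^{j-1})$ for $1\le j\le J$, and set all other entries to zero. Then $\mathcal S\xi(\alpha)=G_\ell(\alpha^J)$. By (A8),

$$\|\xi\|\le\sum_{j\le J}2^{j/4}\max_a|\xi_{j,a}|\le C\sqrt V+C\,2^{J/4}(V+J)/\sqrt\ell.$$

Also $\|G_\ell-\mathcal S\xi\|_\infty\le C(n_J+\ell2^{-J})/\sqrt\ell$, where $n_J$ is the largest count in a bracket of level $J$.

If $V\le\log\ell$, choose $J=J_*$, so that $n_J\le V$ and $2^{J/4}(V+J)/\sqrt\ell\le C$. If $\log\ell<V\le\ell$, choose $J$ with $2^J\le\ell/V<2^{J+1}$. Then $J\le2V$, $n_J\le CV$ by (A8), and $2^{J/4}V/\sqrt\ell\le\sqrt V$. If $V>\ell$, take $\xi=0$. Both bounds hold in each case. $\square$

### 5. Proof of Theorem 2

We couple the rows in succession, as in Marton [13]. Let $\mathcal F_\ell$ be generated by $(U_j,U_j^0)_{j\le\ell}$. Given $\mathcal F_{\ell-1}$, take a maximal coupling of $\mathrm{law}(U_\ell\mid U_1,\dots,U_{\ell-1})$ and $\pi_\ell$.

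Given $\mathcal F_{\ell-1}$, the block $U^0$ then has law $\pi$, and the block $U$ has its conditional law $\mu_\ell$ given $U_1,\dots,U_{\ell-1}$. Put $\bar h_\ell=h_\ell+\dots+h_{\ell+\Delta}$, and let $\mathcal B_\ell$ be the event that the two blocks differ. The chain rule and Pinsker's inequality give

$$E\,\mathrm{KL}(\mu_\ell\|\pi)\le\bar h_\ell,\qquad P(\mathcal B_\ell)\le C\bar h_\ell^{1/2}.$$

For subexponential $V$ and $s\ge0$, (A1) gives $E(V-s)_+\le C(\bar h_\ell+e^{-s/C})$ for either block. Use $V\mathbf 1_{\mathcal B_\ell}\le s\mathbf 1_{\mathcal B_\ell}+(V-s)_+$ with $s=C\log_+(1/\bar h_\ell)$. This yields

$$E\big[\{V(U)+V(U^0)\}\mathbf 1_{\mathcal B_\ell}\big]\le C\vartheta_\ell,\qquad \vartheta_\ell=\bar h_\ell^{1/3}+\bar h_\ell.\tag{A9}$$

Let $\mathcal G=\{\ell_0\le\ell\le L-\Delta:\bar h_\ell\le\ell\}$. We have $|N_\ell|\le\ell+1$ and $\sum_{\ell\le L-\Delta}\min(\bar h_\ell,\ell)/\sqrt{\ell L}\le C\varepsilon_L$. The indices outside $\mathcal G$ therefore contribute at most $C(\varepsilon_L+L^{-1/2})$ to either process. By Hölder's inequality and $\varepsilon_L\le1$,

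$$\frac1L\sum_{\ell\in\mathcal G}\vartheta_\ell\le\sum_{\ell\in\mathcal G}\frac{\vartheta_\ell}{\sqrt{\ell L}}\le C\varepsilon_L^{1/3}.$$

Define

$$A_\nu(r)=\frac1{\sqrt{L-\Delta}}\sum_{\ell\in\mathcal G,\ \ell\le(L-\Delta)r}\frac{E_{\mu_\ell}W_{\ell\nu}}{\sqrt{\ell+1}}.\tag{A10}$$

We split each $G_\ell-G_\ell^0$ into its conditional mean given $\mathcal F_{\ell-1}$ and a centered part.

*The conditional means.* This is where isotropy is used. Rotating all rows by $g$ preserves their joint law, and leaves the $\sigma$-field generated by the earlier rows unchanged. Hence

$$E\big|E_{\mu_\ell}W_{\ell\nu}(U)\big|=E\int\big|E_{\mu_\ell}W_{\ell\nu}(gU)\big|\,dg,$$

and the same identity holds for $\sup_\alpha|E_{\mu_\ell}Y_\ell|$. The bounds of Lemma A3 are increasing and concave in $h$, so they apply to these expectations with $h=\bar h_\ell$.

Summing with $\eta=1$ gives $E\sup_r|A_\nu|\le C(\kappa_L+\varepsilon_L)$. For $k=1$ we obtain

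$$E\sup_r|A_{11}|\le(1+\eta)^{5/2}\kappa_L+C\sqrt{\varepsilon_L}+C\varepsilon_L/\eta.$$

The choice $\eta=\sqrt{\varepsilon_L}$ proves (4), the case $\varepsilon_L=0$ being trivial.

Now use the decomposition (A5) for both blocks. Lemma A3, applied to $\mu_\ell$ and to $\pi$, controls $Y_\ell$. The difference of the terms $\Omega_\ell$ vanishes outside $\mathcal B_\ell$ and is controlled by (A9). Thus

$$E\sup_\alpha\Big|E(N_\ell-N^0_\ell\mid\mathcal F_{\ell-1})-\sum_\nu\beta_\nu E_{\mu_\ell}W_{\ell\nu}\Big|\le C(\vartheta_\ell+\ell^{-1/12}).$$

These errors contribute at most $C(\varepsilon_L^{1/3}+L^{-1/12})$ to (3).

*The centered parts.* Split $G_\ell$ and $G_\ell^0$ by Lemma A5. The differences of corresponding pieces vanish outside $\mathcal B_\ell$. By (A9) and the triangle inequality, the centered differences of the remainders $G_\ell-\mathcal S\xi_\ell$ contribute at most $C\sum_{\mathcal G}\vartheta_\ell/\sqrt{\ell L}\le C\varepsilon_L^{1/3}$.

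It remains to sum the arrays

$$\Xi_\ell=\xi_\ell-\xi_\ell^0-E(\xi_\ell-\xi_\ell^0\mid\mathcal F_{\ell-1}),$$

which satisfy $E\|\Xi_\ell\|^2\le C\vartheta_\ell$ by (A9). Each $\Xi_\ell$ is $\mathcal F_{\ell+\Delta}$-measurable. They are therefore martingale differences along each residue class modulo $\Delta+1$.

For martingale differences with values in an $L^p$ space, $p\ge2$, the smoothness inequality for $L^p$ [14] and Doob's inequality give

$$E\max_n\Big\|\sum_{j\le n}\Xi_j\Big\|^2\le4(p-1)\sum_jE\|\Xi_j\|^2.$$

Our norm is a weighted $L^p$ norm with $p=8k$. Applying this to each residue class, we find

$$\frac1{\sqrt L}\,E\max_n\Big\|\sum_{\ell\in\mathcal G,\ \ell\le n}\mathcal S\Xi_\ell\Big\|_\infty\le C\Big(\frac1L\sum_{\ell\in\mathcal G}\vartheta_\ell\Big)^{1/2}\le C\varepsilon_L^{1/6}.$$

Adding the contributions proves (3). $\square$
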